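# A Complete Polynomial-Time Algorithm for Locating the Direct Causes and Latent Confounders of Causal Bayesian Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Causal Bayesian networks with latent variables are described by semi-Markovian diagrams, whose arcs are direct causes and whose bidirected edges are latent confounders. Independence-based learning algorithms usually return a partial ancestral graph instead, and its edges need not belong to the diagram. To our knowledge, the direct causes and confounders that really follow from the observed independences could so far be determined completely only by exponential-time search. This paper characterizes them by two necessary and sufficient graphical rules, which can be checked in quadratic time and remain exact when feedback loops are allowed. Two hardness results mark the limits of this tractability. First, the smallest number of confounders that explains the independences of n variables is easy to approximate within a factor n, but NP-hard to approximate within n^(1−ε). Second, a single experiment on three variables makes certifying a confounder coNP-complete.

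## 1 Introduction

A causal Bayesian network represents direct causal relations by a directed acyclic graph (DAG). When some variables are hidden, it is summarized by a semi-Markovian diagram over the observed ones [19]. An arc X→Y says that X affects Y without going through another observed variable. An edge X↔Y says that a hidden variable affects both in this way. Whether a causal effect can be computed from observations depends on the exact location of these edges.

Without hidden variables, it is known what conditional independences reveal about the DAG. The arcs shared by all the DAGs with the same independences are the arcs of the completed partially directed acyclic graph (CPDAG), and Meek's rules find all of them [10].

With hidden variables, the standard output is a partial ancestral graph (PAG). It is learnt by FCI [18, 21], or by hybrid methods that start from a score-optimal DAG [12, 14]. A PAG is complete for an auxiliary object, the maximal ancestral graph, which may have edges that the diagram lacks. Nevertheless, its bidirected edges are often counted as detected confounders [2, 6].

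Gonzales and Valizadeh [6] aim at the diagram itself, and locate confounders from triangles in a DAG learnt with the BIC score. They exhibit diagrams with the same independences, and choose among them by an Occam's razor that drops unnecessary confounders. They close by asking for an output that expresses uncertainty about the existence of edges, which the marks of a PAG cannot do.

In this paper, we construct that output and prove it complete. For each possible arc and confounder, we decide in polynomial time whether it belongs to all, some or none of the diagrams with the given independences. No assumption is made on the number or the arrangement of the hidden variables. We also determine when the razor has a unique answer, how well it can be approximated, and why experimental data make the problem intractable.

Section 2 gives the definitions and discusses earlier work. Section 3 states the rules and the algorithm. Section 4 treats the razor and experimental data, and Section 5 lists open questions. The proofs are in Appendix A.

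## 2 Causal Diagrams and Their Equivalence Classes

Bold letters denote sets, and n is the number of observed variables. We assume that there is no selection bias.

**Definition 1.** A *diagram* 𝒢 consists of an acyclic set of arcs X→Y and a set of *confounders* X↔Y. Its *separations* are the d-separations among observed variables in the DAG obtained by replacing each X↔Y by X←L→Y, with a new latent node L. Diagrams with the same separations are *equivalent*, and are the *members* of one *class*.

The two ends of a confounder are *spouses*. A pair may carry both an arc and a confounder, which is called a *bow*. We write Pa for parents. The set An(**W**) contains **W** and its ancestors, and **W** is *ancestral* if An(**W**) = **W**. Two nodes are *incomparable* if neither is an ancestor of the other.

The *districts* of an ancestral set **W** are the connected components formed by the confounders inside **W**. The *block* of a district **D** is **D** ∪ Pa(**D**). The *moral graph* of **W** joins two nodes when they lie in a common block.

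**Fact 1** [15]. **U** and **V** are separated by **Z** if and only if every path from **U** to **V** in the moral graph of An(**U** ∪ **V** ∪ **Z**) meets **Z**.

**Definition 2.** Let X ≠ Y. These nodes are *linked* if they lie in the same district of An(X,Y). Node X *feeds* Y if it lies in the block of the district of Y in An(Y). The *maximal ancestral graph* (MAG) M(𝒢) has X→Y when X feeds Y, and X↔Y when X and Y are linked and incomparable.

**Fact 2** [7, 16]. M(𝒢) is equivalent to 𝒢 and has the same ancestors. Nodes adjacent in M(𝒢) are separated by no set. Nonadjacent nodes X, Y are separated by An(X,Y) ∖ {X,Y}.

The PAG 𝒫 of a class has the adjacencies of its MAGs. An end of an edge shows an arrowhead or a tail if all these MAGs agree on it, and a circle otherwise. So the edges are →, ↔, ∘→ and ∘–∘. We write X ∗→ Y for any edge with an arrowhead at Y.

Node X is a *possible ancestor* of Y if X = Y or some path of 𝒫 from X to Y has no arrowhead pointing back towards X. An ancestor in any member is a possible ancestor. The connected components formed by the ∘–∘ edges are called *buckets*.

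**Fact 3** [21]. If 𝒫 contains X ∗→ Y ∘–∘ Y′ with X ≠ Y′, it contains X ∗→ Y′. The buckets are chordal. Replacing every ∘→ by →, and orienting the buckets acyclically without v-structures, yields a MAG of the class.

We call these MAGs *canonical*. Their confounders are exactly the ↔ edges of 𝒫. A connected chordal graph can be oriented as in Fact 3 so that any chosen node, its *root*, is an ancestor of all the others. One root can therefore be prescribed in each bucket.

**Definition 3** [22]. An arc X→Y of a MAG or PAG is *visible* if there is a path V₀ ∗→ V₁ ↔ ⋯ ↔ Vₖ = X, with k ≥ 1, such that V₁, …, Vₖ are parents of Y, while V₀ is neither Y nor adjacent to Y.

**Definition 4.** An arc or confounder is *certain* if it belongs to every member of the class, *excluded* if it belongs to none, and *undetermined* otherwise.

The excluded edges are known from the work of Zhang [21, 22]; see also [13]. For certain edges, Borboudakis et al. [4] study which arcs of a single MAG are direct. Mooij and Claassen [11] give sufficient conditions on a PAG for a direct cause, valid also with feedback. The sufficient half of Rule 1 below is essentially their criterion. We know of no earlier proof of its necessity, and of no characterization of the certain confounders.

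The complete methods encode all diagrams in a logical formula and call a solver for each edge [8, 9]; see also [20]. They accept very general inputs, but take exponential time in the worst case. Orienting a PAG under background knowledge was recently shown to be NP-hard [1]. That problem concerns the marks of MAGs, not the edges of diagrams.

## 3 A Complete Algorithm for Locating Direct Causes and Confounders

Figure 1 shows three ways in which a MAG acquires an edge that the diagram lacks. Case (a) is the ambiguity of [6, Proposition 3]. Case (c) is the classical non-maximal ancestral graph of [16].

| | Arcs | Confounders | Extra edge in the MAG |
|---|---|---|---|
| (a) | X→C, C→Y | C↔Y | X→Y |
| (b) | C→A, C→B | A↔C, C↔B | A↔B |
| (c) | E→B, F→A | A↔E, E↔F, F↔B | A↔B |

*Figure 1. Edges of a MAG that are absent from the diagram.*

Such edges can form any pattern, and can far outnumber the true confounders.

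**Proposition 1.** For every undirected graph H on r nodes, there is a diagram without bows, with 3r+1 nodes and 2r confounders, such that:

1. the PAG restricted to the nodes of H is H, with all its edges bidirected;
2. no confounder joins two nodes of H.

To certify an edge, we must rule out every other explanation of it. A class can have exponentially many members, with different ancestor relations, and their edges cannot be combined freely. For instance, in A←C→B, either arc can be turned into a bow without changing the separations, but not both. The key idea is to examine only the members that are maximal for inclusion. In those, a shortest alternative explanation is either a triangle or a path of ↔ edges of the PAG.

**Definition 5.** Node C is a *loose parent* of Y, written C ⇝ Y, if 𝒫 contains C ∘–∘ Y, or C ∘→ Y, or an arc C→Y that is not visible.

**Rule 1 (direct causes).** Accept X→Y if it is a visible arc of 𝒫 and no loose parent C of Y has X→C or X ∘→ C in 𝒫.

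**Rule 2 (confounders).** Accept A↔B if it is an edge of 𝒫 and neither of the following exists:

- a *triangle*: a node C that is a loose parent of one of A and B, and is a loose parent or a spouse in 𝒫 of the other;
- a *bypass*: a path of at least two ↔ edges of 𝒫 from A to B, each of whose inner nodes is a possible ancestor of A or of B.

**Theorem 1.** In every class:

1. An arc is certain if and only if Rule 1 accepts it.
2. A confounder is certain if and only if Rule 2 accepts it.
3. Arc X→Y is excluded if and only if X and Y are nonadjacent in 𝒫 or their edge has an arrowhead at X. Confounder X↔Y is excluded if and only if X and Y are nonadjacent or joined by a visible arc.

Part 3 is the known part. The proof is constructive: for each undetermined edge, it builds a member with that edge and a member without it.

As a first example, the motivating network of [6] has the PAG C ∘→ A ↔ B ←∘ D. There is no triangle and no bypass, so its confounder is certain. If one observed variable is added whose only edges are arcs into A and B, a triangle appears and the confounder becomes undetermined.

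As a second example, give each node of Figure 1(c) a new parent of its own. The PAG then has four ↔ edges. Rule 2 accepts exactly the three true confounders, which form a bypass for the fourth. Rule 1 accepts E→B and F→A.

The rules do not depend on acyclicity. For diagrams with directed cycles, we use σ-separation, the criterion appropriate to nonlinear feedback systems [3, 5].

**Theorem 2.** Enlarge a class by all the diagrams with directed cycles whose σ-separations are the separations of the class. The certain, excluded and undetermined edges stay the same.

The absence of selection bias, on the other hand, is needed for any confounder to be certain. If a selection variable S were allowed, A←L→B could always be replaced by A←L→S←L′→B.

> **Algorithm 1: Locating direct causes and confounders.**
>
> *Input:* a PAG 𝒫. *Output:* the status of every arc and confounder.
>
> 1. Find the visible arcs, and from them the loose parents.
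> 2. Label as excluded the edges given by Theorem 1(3).
> 3. Label as certain each visible arc that satisfies Rule 1.
> 4. For each A↔B of 𝒫 without a triangle, search for another ↔ path from A to B among their possible ancestors. If there is none, label A↔B as certain.
> 5. Label all the other edges as undetermined.

If 𝒫 is estimated by a consistent method, the whole output is correct with probability tending to one. The rules never distinguish ∘→ from an arc that is not visible, so the original orientation rules of FCI, which find all arrowheads [21], supply enough information. Finally, the cost of the algorithm is small.

**Proposition 2.** On a PAG with n nodes and m edges, Algorithm 1 runs in O((n+m)²) time.

## 4 Occam's Razor and Experimental Data

Often a single diagram is wanted, and it is natural to keep as few confounders as possible. Call a set of confounders *least* if it is that of some member and is contained in that of every member. Let μ be the smallest number of confounders of a member.

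**Theorem 3.**

1. A least set exists if and only if, for each A↔B of 𝒫, some path of certain confounders joins A to B through possible ancestors of A or B. It then consists of the certain confounders.
2. Every canonical MAG has at most nμ confounders.
3. For every ε > 0, given a MAG, it is NP-hard to approximate μ within a factor n^(1−ε). This remains true if only members without bows are allowed.

Thus we can recognize in polynomial time when the razor selects a unique minimal set of confounders. In general, placing one confounder on each ↔ edge of the PAG has essentially the best worst-case guarantee available in polynomial time, unless P = NP.

The solver-based methods [8, 9, 20] also use the independences observed in experiments. An experiment on a set **I** replaces 𝒢 by the diagram 𝒢/**I** obtained by deleting all edges with an arrowhead in **I**. The next result shows that Theorem 1 has no efficient analogue in that setting, unless P = NP.

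**Theorem 4.** Given a diagram 𝒢, a set **I** of three nodes and a confounder, it is coNP-complete to decide whether this confounder belongs to every diagram 𝒢′ such that 𝒢′ is equivalent to 𝒢 and 𝒢′/**I** is equivalent to 𝒢/**I**.

## 5 Conclusion and Perspectives

We have determined which direct causes and latent confounders follow from the conditional independences of an observational distribution. The result plays for semi-Markovian diagrams the role that the CPDAG plays for DAGs. It is computed from the PAG in quadratic time and is unaffected by feedback.

Three questions remain. First, our results concern exact independences, and we have not evaluated the rules on finite samples. Second, if bows are ruled out in advance, as in [6], the rules stay sound, but more edges may become certain. Third, discrete distributions also satisfy equality and inequality constraints that are not independences [17]. For a particular distribution, these may settle some undetermined edges, and a complete account of which ones is still to be found.

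# Supplementary Material

## A Proofs

Fix a class with PAG 𝒫. Every edge of a member joins nodes adjacent in 𝒫, and every arc of a member is an arc of its MAG. Adding edges to a diagram can only destroy separations.

A node of an undirected graph is *simplicial* if its neighbours are pairwise adjacent. A path can always skip a simplicial inner node. In a moral graph, a node that belongs to a single block is simplicial.

Lemma 2 adapts to diagrams the mark changes of [23]. Lemmas 3 to 5 restate or slightly strengthen facts from [13, 21, 22, 23]. We prove them in the form needed here.

**Lemma 1.** Let 𝒢⁺ have X→Y whenever X feeds Y in 𝒢, and X↔Y whenever X and Y are linked in 𝒢. Every diagram between 𝒢 and 𝒢⁺ has the same ancestors, districts and blocks as 𝒢, and is equivalent to 𝒢.

*Proof.* Each added arc goes from a node to one of its descendants, so the ancestors are unchanged. Let **W** be ancestral. An added confounder inside **W** joins nodes that already share a district of **W**. An added arc X→Y with Y ∈ **W** starts in the block of the district of Y, because An(Y) ⊆ **W**. So districts and blocks are unchanged, and Fact 1 applies. ∎

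Note that 𝒢⁺ contains both 𝒢 and M(𝒢). By the lemma, we may delete confounders whose ends remain linked after the deletion, and arcs X→Y such that X still feeds Y.

**Lemma 2.** Let a member 𝒢 contain X↔Y, with X and Y incomparable. If their edge in 𝒫 has no arrowhead at X, then adding X→Y to 𝒢 gives a member.

*Proof.* The new diagram 𝒢′ is acyclic. Let **Z** separate **U** and **V** in 𝒢, and let **W** = An(**U** ∪ **V** ∪ **Z**) in 𝒢. We show that the separation holds in 𝒢′.

The new arc changes no block of a set containing X and Y, since they share a district. So we are done if Y ∉ **W** or X ∈ **W**. Otherwise, the ancestral set to consider in 𝒢′ is **W**′ = **W** ∪ An(X), and its moral graph is the same in both diagrams.

Remove **Z** from the moral graph of **W**. Enlarge **U** to the union of the components that meet it, and **V** to the union of the others. The separation still holds in 𝒢, and now **U** ∪ **V** ∪ **Z** = **W**.

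Some MAG of the class contains X→Y. There X is an ancestor of **W**, so by Fact 1, **Z** ∪ {X} also separates **U** and **V**. By equivalence, this holds in 𝒢 too. Hence **Z** ∪ {X} separates them in the moral graph of **W**′. In 𝒢, node X has no child in **W**′, so it belongs to one block and is simplicial. Therefore **Z** alone separates them. ∎

**Lemma 3.**

(a) If 𝒫 contains X ∗→ Y, then X is outside the bucket of Y, and X ∗→ Y′ for every Y′ in this bucket. Either all these edges are ↔, or none is.

(b) In a canonical MAG, a root that is a possible ancestor of Y is an ancestor of Y.

*Proof.* (a) Apply Fact 3 along the ∘–∘ paths that start at Y. Such a path cannot reach X, since its last edge would then have an arrowhead. Suppose that 𝒫 had X↔Y′ together with X→Y″ or X ∘→ Y″. A canonical MAG rooted at Y″ would make X an ancestor of its spouse Y′, which is impossible.

(b) Follow a path witnessing possible ancestry. We claim that every bucket it visits consists of descendants of the root. This holds for the first bucket. When the path leaves a bucket from a node T, part (a) makes T a parent of the whole next bucket. ∎

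**Lemma 4.** In a member 𝒢, let **D** be the district of Y in An(Y).

(a) If X→Y is visible in 𝒫, no node of the bucket of X belongs to **D**.

(b) Every C ∈ **D** ∖ {Y} is a loose parent of Y.

*Proof.* (a) Work in 𝒢⁺, which contains M(𝒢). Take the path V₀ ∗→ V₁ ↔ ⋯ ↔ Vₖ = X of Definition 3, and suppose that X′ ∈ **D** is in the bucket of X. By Lemma 3(a), the last edge can be redirected into X′, and it stays bidirected if it was. The nodes V₁, …, Vₖ₋₁ are ancestors of Y, so they lie in **D**.

Thus V₀ has an edge into **D**. If this edge is an arc, V₀ feeds Y. If it is a confounder, V₀ and Y are linked. In both cases they are adjacent, a contradiction.

(b) Node C feeds Y, so their edge in 𝒫 has no arrowhead at C. By (a), it is not a visible arc. ∎

**Lemma 5.** Let C ⇝ Y, and let M be a canonical MAG in which C is a root.

(a) Arc C→Y is not visible in M.

(b) Let **D** contain C, be connected by confounders of M, and contain neither Y nor a spouse of Y. Then **D** ∪ Pa(**D**) ⊆ Pa(Y).

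(c) Adding C↔Y to M gives a member.

(d) Adding C↔Y to M and deleting C→Y gives a member.

*Proof.* (a) Otherwise, take a shortest path V₀ ∗→ V₁ ↔ ⋯ ↔ Vₖ = C witnessing visibility in M. Its first edge is not ∘–∘ in 𝒫. For k = 1, this is because C is a root. For k > 1, Lemma 3(a) would give V₀↔V₂, and so a shorter path. As M is canonical, all the arrowheads of the path therefore appear in 𝒫.

Let **Z** separate V₀ and Y. For i = 1, …, k in turn, the path V₀, …, Vᵢ, Y of M forces Vᵢ ∈ **Z**, because its other inner nodes are colliders already in **Z**. In any MAG of the class, the same path can then be blocked only if Vᵢ is not a collider, that is, only if Vᵢ→Y. So all these arcs are in 𝒫, and C→Y is visible in 𝒫. This contradicts C ⇝ Y.

(b) Let **D**′ be the set of nodes joined to C by a path of confounders inside **D** ∩ Pa(Y). Let T be a parent or spouse of some V ∈ **D**′, and suppose that T ∉ Pa(Y). Since V→Y and M is a MAG, T is neither Y nor a child of Y. By (a), T is adjacent to Y, so T↔Y.

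It follows that T ∉ **D**. It also follows that T is not a parent of V, as it would then be an ancestor of its spouse Y. Hence **D**′ = **D**, and Pa(**D**) ⊆ Pa(Y).

(c) Ancestors are unchanged. Let an ancestral set contain Y, and hence C. If they already share a district, nothing changes. Otherwise, by (b), the block of the district of C is included in that of Y. Merging the two districts leaves the moral graph unchanged.

(d) Let 𝒢 be the member from (c), and 𝒢′ the result of deleting C→Y. Take a separation of 𝒢′, with ancestral set **W**. We show that it holds in 𝒢. If Y ∉ **W** or C ∈ **W**, the ancestral set and its blocks are the same in 𝒢.

Otherwise, the ancestral set in 𝒢 is **W** ∪ {C}, because (b) with **D** = {C} gives Pa(C) ⊆ Pa(Y). Adding C merges the district of Y with the other districts **D** that contain a spouse of C. By (b), applied to **D** ∪ {C}, their blocks are included in Pa(Y). So the merged block is the old block of Y together with C. The remaining blocks are unchanged, since Y is the only child of C in **W**. The moral graph has only gained a simplicial node, and the separation persists. ∎

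A *guard* of a childless node N is a parent of N that has no other edge.

**Lemma 6.** Suppose that, in some member, N is childless and has a guard and at least one other neighbour. Then the guard is adjacent only to N in 𝒫, and every edge of 𝒫 at N has an arrowhead at N. In particular, N is childless in every member.

*Proof.* The guard is linked to no node, is fed by none, and feeds only N. Let T be another neighbour of N in 𝒫. By Fact 2, the guard and T are separated by a set that does not contain N. So N is a collider between them in every MAG of the class. ∎

**Proof of Proposition 1.** Give each node N of H a guard and a companion N̂, and add one node Z. Add the arcs Z→N, and the arcs N̂→N′ for every neighbour N′ of N in H. The confounders are N↔N̂ and N̂↔Z. There are 2r of them, and no bow.

If N and N′ are adjacent in H, the path N↔N̂↔Z↔N̂′↔N′ lies in An(N,N′), so they are linked. Otherwise N̂, the only spouse of N, is outside An(N,N′), so they are not linked. The nodes of H are childless, and Lemma 6 supplies the arrowheads. ∎

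**Proof of Theorem 1.**

*Excluded edges.* An arc X→Y of a member belongs to its MAG, so 𝒫 has an edge without an arrowhead at X. Conversely, such an edge becomes X→Y in a canonical MAG rooted at X.

The ends of a confounder of a member are adjacent in 𝒫. By Lemma 4(a), they are not joined by a visible arc. Conversely, an edge of 𝒫 other than a visible arc is either ↔ or makes one end a loose parent of the other. In the first case every MAG contains the confounder, and in the second Lemma 5(c) applies.

*A certain arc satisfies Rule 1.* Suppose that X→Y is not a visible arc of 𝒫. Then either it is excluded, or X ⇝ Y and Lemma 5(d) gives a member without it.

Suppose instead that some C ⇝ Y has X→C or X ∘→ C. A canonical MAG rooted at C contains X→C→Y. Add C↔Y by Lemma 5(c). Now X feeds Y through C, so Lemma 1 lets us delete X→Y.

*An arc that satisfies Rule 1 is certain.* Suppose that X→Y is visible and that a member lacks it. In this member X still feeds Y, so X ∈ **D** ∪ Pa(**D**), where **D** is the district of Y in An(Y). Lemma 4(a) gives X ∉ **D**. So X→C for some C ∈ **D** ∖ {Y}, and C ⇝ Y by Lemma 4(b).

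The edge of 𝒫 between X and C has no arrowhead at X. By Lemma 4(a), it is not ∘–∘. It is therefore X→C or X ∘→ C, and Rule 1 fails.

*A certain confounder satisfies Rule 2.* If A↔B is not in 𝒫, canonical MAGs lack it. So assume that it is in 𝒫.

Suppose that there is a triangle, say with C ⇝ B. Let M be a canonical MAG rooted at C, and let M₁ be the member obtained by adding C↔B. If C↔A is in 𝒫, then M₁ contains A↔C↔B with C ∈ An(B). Lemma 1 lets us delete A↔B.

Otherwise C ⇝ A. Let M₂ be the member obtained by adding C↔A to M, and let M₁₂ be M with both new confounders. All these diagrams have the same arcs. Consider an ancestral set.

- If it does not contain A, then M₁₂ coincides with M₁ on it.
- If it does not contain B, then M₁₂ coincides with M₂ on it.
- If it contains both, then M₁₂ and M₁ have the same districts on it, since A↔B is in M.

So M₁₂ has the same moral graphs as M and is a member. It contains A↔C↔B, and again A↔B can be deleted.

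Now suppose that there is a bypass, and take a shortest one, A = C₀, C₁, …, Cₖ = B. If two inner nodes Cᵢ and Cⱼ with i < j shared a bucket, Lemma 3(a) would give Cᵢ↔Cⱼ₊₁, and so a shorter bypass. Hence some canonical MAG has all the inner nodes as roots. By Lemma 3(b), they belong to An(A,B) in this MAG. Lemma 1 lets us delete A↔B.

*A confounder that satisfies Rule 2 is certain.* Suppose that A↔B is in 𝒫 and that some member lacks it. Nodes A and B are incomparable and linked in every member. So this member has a path of at least two confounders from A to B inside An(A,B).

Enlarge it to a member 𝒢 that is maximal for inclusion of edges. The path is still there, inside An(A,B). Maximality has two consequences:

- (i) by Lemma 1, any two linked nodes of 𝒢 are spouses;
- (ii) by Lemma 2, every confounder of 𝒢 between incomparable nodes is a ↔ edge of 𝒫.

Among the paths of at least two confounders from A to B inside An(A,B) in 𝒢, choose a shortest.

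Suppose that it is A↔C↔B, say with C ∈ An(B). Then C ⇝ B by Lemma 4(b). If C ∈ An(A), then C ⇝ A likewise. Otherwise C and A are incomparable, because A ∈ An(C) would imply A ∈ An(B). Then C↔A is in 𝒫 by (ii). In both cases there is a triangle.

Suppose that the path has at least three edges. We claim that consecutive nodes on it are incomparable. Otherwise, some U is a proper ancestor of its neighbour V on the path. Neither A nor B has a proper descendant in An(A,B), so U is an inner node. Let T be its other neighbour. The path T↔U↔V lies in An(T,V), so T↔V by (i). Skipping U gives a shorter path with at least two edges, a contradiction. By (ii), the path is therefore a bypass.

So Rule 2 fails in every case. ∎

**Proof of Theorem 2.** Let ℋ be a diagram with cycles, and let Sc(X) be the strongly connected component of X. Its *acyclification* 𝒜 has the following edges:

- X→Y, when X ∉ Sc(Y) and X is a parent in ℋ of a node of Sc(Y);
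- X↔Y, when Sc(X) = Sc(Y) or a confounder of ℋ joins these two components.

The σ-separations of ℋ are the separations of the acyclic diagram 𝒜 [3, 5]. So if ℋ is in the enlarged class, 𝒜 is a member of the original one.

We first show that X ∘–∘ X′ in 𝒫 for distinct nodes of one component. In 𝒜, they are spouses, with the same parents and the same other spouses. In particular, they are incomparable. Add X→X′. This affects only the ancestral sets **W** that contain X′ but not X, and replaces each by **W** ∪ {X}. There X joins the district of X′, brings no other node into its block, and has no child but X′. So the moral graph only gains a simplicial node, and the new diagram is a member. By symmetry, another member contains X′→X. This proves the claim.

Every edge of ℋ is an edge of 𝒜 or an arc inside a component. So ℋ has no excluded edge.

Let X→Y be certain. If Sc(Y) had another node C, then C ⇝ Y, and Lemma 3(a) would give X→C or X ∘→ C. This contradicts Rule 1. So Sc(Y) = {Y}, and the arc X→Y of 𝒜 belongs to ℋ.

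Let A↔B be certain. If Sc(A) had another node C, then C ⇝ A, and Lemma 3(a) would give C↔B. This contradicts Rule 2. So Sc(A) = {A}, and likewise Sc(B) = {B}. The confounder A↔B of 𝒜 therefore belongs to ℋ.

Undetermined edges stay undetermined, since the class has only grown. ∎

**Proof of Proposition 2.** Fix Y, and compute the components formed by the ↔ edges among its parents in 𝒫. Arc X→Y is visible exactly when the component of X receives an arrowhead from a node that is neither Y nor adjacent to Y. This takes O(n+m) time for each Y.

With an adjacency matrix, Rule 1 and the triangle test take O(n) time per edge. The bypass test takes two graph searches per edge, one for the possible ancestors and one for the path. Writing the labels takes O(n²) time. ∎

**Proof of Theorem 3.**

*Part 1.* A least set consists of the certain confounders. In a member that has only these, the ends of each A↔B of 𝒫 are linked, which gives the required path.

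Conversely, assume that the paths exist. Each end of a certain confounder is alone in its bucket, since a ∘–∘ neighbour would form a triangle by Lemma 3(a). These nodes are thus roots in every canonical MAG. By Lemma 3(b), the path for A↔B lies in An(A,B) in such a MAG. Lemma 1 then lets us delete all its confounders that are not certain.

*Part 2.* Let t nodes touch a ↔ edge of 𝒫. Each has a spouse in every member, so μ ≥ t/2. A canonical MAG has at most t(t−1)/2 ≤ nμ confounders.

*Part 3.* Let H be a graph on r nodes, and let θ be the smallest number of cliques that partition its nodes. This is the chromatic number of the complement of H. For every δ > 0, it is NP-hard to approximate it within r^(1−δ) [24].

Start from the diagram of Proposition 1, and add:

- nodes A₁, …, Aᵣ, each with a guard; together with the nodes of H, the Aᵢ form a set **N**;
- a set **C** = {C₁, …, Cᵣ, K}, with the arcs Cⱼ→K and an arc from every node of **C** to every node of **N**;
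- a confounder between each Aᵢ and every other node of **N**.

Call this diagram 𝒢₀. It has 6r+2 nodes, and Definition 2 gives its MAG in polynomial time. In this MAG:

- two nodes of H are adjacent exactly when they are adjacent in H;
- the nodes of **C** have no neighbour outside **C** ∪ **N**;
- the neighbours of Aᵢ are its guard and the other nodes of **C** ∪ **N**.

By Lemma 6, the nodes of **N** are childless in every member.

We first show that every member 𝒢 has at least rθ confounders. Let **E** be a component formed by the confounders of 𝒢 inside **C**. The nodes of H with a spouse in **E** form a clique of H. Indeed, by Fact 2 applied to 𝒢₀, two nonadjacent nodes of H are separated by a set containing **C**. A path of confounders through **E** would be active given that set.

Each Aᵢ is linked in 𝒢 to each node N of H. The inner nodes of the linking path have children, so they are outside **N**. By the adjacencies listed above, they all lie in **C**. So either Aᵢ↔N, or both nodes have spouses in one component **E**. Each confounder from Aᵢ to a node of H or **C** thus serves at most one clique of H. Hence Aᵢ has at least θ such confounders. They are distinct for distinct i, which gives the bound.

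We next build a member without bows that has rθ + 3r confounders. Partition H into cliques H₁, …, H_θ, and let **N**ⱼ = Hⱼ ∪ {A₁, …, Aᵣ}. Add to 𝒢₀ the confounders Cⱼ↔N for all j ≤ θ and N ∈ **N**ⱼ. The nodes of **N**ⱼ are pairwise linked in 𝒢₀, so those present in an ancestral set lie in one district. Its block already contains Cⱼ, which has no parent and no other spouse. So no moral graph changes.

Now delete all the confounders inside **N**, and the arcs Cⱼ→N for N ∈ **N**ⱼ. Node Cⱼ remains an ancestor of N through K, so it still feeds N. The ends of each deleted confounder remain linked through some Cⱼ. By Lemma 1, the result is a member. It has no bow, and its number of confounders is 2r + Σⱼ(|Hⱼ| + r) = rθ + 3r.

So the minimum lies between rθ and 4rθ, whether or not bows are allowed. An approximation within n^(1−ε) would approximate θ within 4(6r+2)^(1−ε). For large r, this is less than r^(1−ε/2). ∎

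**Proof of Theorem 4.** Equivalence of diagrams is decidable in polynomial time [7], so the problem is in coNP.

We reduce from the following problem. Given a graph F and a proper 3-colouring in which nodes T and S have colour 1, is there a proper 3-colouring in which T has colour 1 and S does not?

This problem is NP-hard. Add a new variable s to every clause of a CNF formula, and apply the standard reduction from satisfiability to 3-colouring. Let T be the node standing for "true", and S the node of s. Setting s to true gives the initial colouring. A colouring that distinguishes S from T exists exactly when the original formula is satisfiable.

For a proper colouring χ with χ(T) = 1, define a diagram 𝒢(χ) as follows.

- Its nodes are X, C₁, C₂, C₃ and the nodes of F, each of the latter with a guard.
- It has the arcs X→Cⱼ, the arc C₁→T, and the arcs Cⱼ→Y for all j and all nodes Y ≠ T of F.
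- It has Y↔Y′ when Y and Y′ are distinct and nonadjacent in F, and Cⱼ↔Y when χ(Y) = j.

Let **I** = {C₁, C₂, C₃}. Each node Y of F is fed exactly by its parents and by X. The only linked incomparable pairs are the nonadjacent pairs of F. So M(𝒢(χ)) does not depend on χ, and neither does 𝒢(χ)/**I**.

Take for 𝒢 the diagram of the initial colouring, and ask about C₁↔S. If some χ has χ(T) = 1 and χ(S) ≠ 1, then 𝒢(χ) satisfies both equivalences and lacks this confounder.

Conversely, let 𝒢′ satisfy both equivalences and lack C₁↔S. By Lemma 6, the nodes of F are childless in 𝒢′. Since X is isolated in 𝒢/**I**, no edge of 𝒢′ joins X to a node Y of F. Yet X and Y are adjacent in the PAG, so X lies in the block of the district of Y in An(X,Y).

This district cannot be contained in the set formed by Y and its guard, because the guard is adjacent only to Y. It contains no other node of F. Hence Cⱼ↔Y for some j, and we give Y this colour. Node T gets colour 1, since it is not adjacent to C₂ or C₃. Node S gets another colour, since 𝒢′ lacks C₁↔S.

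Finally, let Y and Y′ be adjacent in F. By Fact 2 applied to 𝒢, they are separated by a set containing **I**. If they had the same colour j, the path Y↔Cⱼ↔Y′ would be active in 𝒢′ given that set. So the colouring is proper. ∎
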